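# The Optimal Approximation Ratio of Federated Sample Reweighting with Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with noisy labels can be posed as a bilevel problem: choose sample weights so that the trained model has small validation loss. Li, Pei and Huang solve it with compressed hypergradients and prove convergence to stationarity. We determine how far this guarantee can be strengthened toward global optimality when the training objective and the validation loss are smooth and strongly convex. Let $\kappa>1$ and $\kappa_F$ be their condition numbers, and put $T=\kappa_F(\kappa-1)^2/(4\kappa)$. We give a federated algorithm that uses no Hessian information and, after $O(\epsilon^{-2})$ iterations, has excess validation loss at most $1+T$ times the optimum, plus $\epsilon$. Every smaller ratio is NP-hard to achieve, even for ridge regression. With general convex losses and a large enough constant number of clients, every smaller ratio also requires communication exponential in the model dimension. Stationary points are worse. For general convex losses their worst-case ratio is exactly $((1+T)/(1-T))^2$ if $T<1$, and it is unbounded otherwise.

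## 1 Introduction

A federated server cannot inspect the labels of its clients, but it can hold a clean validation set. Li, Pei and Huang [12] use such a set to learn a weight in $[0,1]$ for every training sample. They introduce these weights as a substitute for Shapley values, which are hard to compute, and obtain a bilevel optimization problem. Their algorithm, Comm-FedBiO, follows the hypergradient. Most of their work goes into reducing the communication caused by the inverse Hessian in that gradient.

Their convergence theorem says that the hypergradient becomes small. The reason for learning the weights, however, is that *optimal* weights give a good model, and the problem is not convex in the weights. We therefore ask how close to the optimum an efficient federated algorithm can get, and whether the Hessian helps it to get there.

We answer both questions for convex training losses with $L_2$ regularization and a smooth, strongly convex validation loss. Quality is measured by the validation loss in excess of its minimum over all models. The answers depend on the single number

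$$T=\kappa_F\,\frac{(\kappa-1)^2}{4\kappa},$$

where $\kappa$ bounds the condition number of the weighted training objective and $\kappa_F$ bounds that of the validation loss. Our contributions are as follows.

1. We give a first-order federated algorithm, with full client participation, that has approximation ratio $1+T$ up to an arbitrarily small additive error (Theorem 3).
2. We prove that every smaller ratio is NP-hard to achieve, already for ridge regression with a quadratic validation loss (Theorem 4).
3. We prove that every smaller ratio needs $2^{\Omega(d)}$ bits in model dimension $d$, even with unlimited local computation (Theorem 5). This bound uses general convex losses and a sufficiently large constant number of clients.
4. We find the exact worst-case ratio of stationary points over general convex losses (Theorem 6). If $T>1$, keeping every sample can be a strict local minimum although deleting one sample gives zero excess loss.

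For example, take $\kappa_F=1$. At $\kappa=4$ the optimal ratio is about $1.56$, while a stationary point can have ratio arbitrarily close to $625/49\approx 12.8$. At $\kappa=6$ the optimal ratio is about $2.04$, and stationary points have no finite ratio. In this worst-case sense, the best efficient guarantee needs no Hessian communication at all.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\angle(x,y)$ is the angle between nonzero vectors, and $[n]=\{1,\dots,n\}$. $\Pi_C$ is the projection onto a closed convex set $C$.

## 2 Related Works

**Sample Reweighting.** Bilevel data cleaning appears in [8], and [12] develops its federated form. The usual guarantee is stationarity [9, 12]. Replacing the inverse Hessian by a multiple of the identity is an established shortcut [13, 18]. Our algorithm combines that shortcut with a specific smoothing of the validation loss. Ivanova and Ablin [11] show that warm-started reweighting can produce very sparse weights. The failure in our Theorem 6 is different, since it occurs with exact inner solutions. Das et al. [5] analyze truncated hypergradients for data mixing, mainly for a convex outer problem.

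**Global Guarantees and Hardness.** Xiao and Chen [23] prove global convergence under Polyak–Łojasiewicz-type conditions, which they verify for cleaning linear models with structured data. Roy, So and Ma [19] study the closely related problem of optimizing over the Pareto set of strongly convex functions, and they reach approximate stationarity. Moitra and Rohatgi [14] prove a conditional lower bound for exactly computing how much weight must be removed to zero out a least-squares coefficient. General bilevel programs are also known to be hard [4]. We know of no earlier worst-case approximation ratio for reweighting in terms of condition numbers, and of no matching inapproximability result.

**Techniques.** We use the Moreau envelope [15], online gradient descent [24], and the interpolation inequality of [22]. Online learning has been used to steer a convex learner toward a target model in data poisoning [21]. Following a surrogate direction to beat stationary points is the idea of non-oblivious local search [7], and our Lemma 2 has the form of the linearization inequalities in [16]. Reductions from two-prover games to quadratic programs go back to work such as [3]. For $\kappa_F=1$, the ratio $1+T$ is the Kantorovich constant, and $T=1$ means $\kappa=3+2\sqrt2$, which is Strang's threshold for positivity of Jordan products [20].

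## 3 Preliminaries

**Federated Reweighting.** There are $N$ samples with losses $\ell_j:\mathbb R^d\to\mathbb R$, divided among $M$ clients. The server holds the validation loss $F$. With $\Lambda=[0,1]^N$, the problem is

$$\min_{\lambda\in\Lambda} h(\lambda):=F(\omega_\lambda),\qquad \omega_\lambda=\arg\min_\omega G(\lambda,\omega),\qquad G(\lambda,\omega):=\frac{\mu_G}{2}\|\omega\|^2+\sum_{j=1}^N\lambda_j\ell_j(\omega).$$

This is the formulation of [12], including the $L_2$ term of their experiments, with the factor $1/N$ absorbed into the losses. We subtract a constant so that $\min_\omega F(\omega)=0$, and we write $h^*=h(\lambda^*)$ for the optimum. The symbols $\nabla G$ and $\nabla^2G$ refer to derivatives in $\omega$.

An algorithm has *ratio* $R$ if, given $\epsilon>0$, it returns $\lambda\in\Lambda$ with $h(\lambda)\le Rh^*+\epsilon$, with probability at least $2/3$ if it is randomized. Each client needs to output only its own weights.

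**Hypergradient.** Implicit differentiation [9] gives

$$\partial_jh(\lambda)=-\big\langle\nabla\ell_j(\omega_\lambda),\ \nabla^2G(\lambda,\omega_\lambda)^{-1}\nabla F(\omega_\lambda)\big\rangle. \tag{1}$$

A point $\lambda$ is *stationary* if $\langle\nabla h(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Lambda$.

**Label Cover.** An instance is a bipartite graph $(U,V,E)$ in which all vertices of $U$ have the same positive degree, with a map $\pi_e:[q]\to[q]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The value is the largest fraction of edges that a labeling satisfies. For every $\vartheta>0$ there is a $q$ for which distinguishing value $1$ from value at most $\vartheta$ is NP-hard [2, 6, 17].

**Set Disjointness.** Suppose $M$ players hold subsets of an $n$-element set. Either the subsets are pairwise disjoint, or they share one element and are otherwise disjoint. Deciding which with error at most $1/3$ takes $\Omega(n/M)$ bits, even with public randomness and a shared blackboard [1, 10].

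## 4 Reweighting without the Hessian

We replace the vector $(\nabla^2G)^{-1}\nabla F$ in (1) by one that the server can compute alone. For $t\ge0$ define

$$p(z)=\arg\min_p\Big\{tF(p)+\tfrac12\|p-z\|^2\Big\},\qquad v(z)=\nabla F(p(z)).$$

Then $z=p(z)+t\,v(z)$, and $v$ is the gradient of the Moreau envelope of $F$.

**Algorithm 1 (Smoothed Reweighting).** Input: smoothing $t$, step size $\eta$, accuracy $\xi$, and $\lambda^0\in\Lambda$. For $k=0,\dots,K-1$:

1. Run distributed gradient descent to find $\omega^k$ with $\|\nabla G(\lambda^k,\omega^k)\|\le\xi$.
2. The server broadcasts $\omega^k$ and $v(\omega^k)$.
3. Each client computes $g^k_j=-\langle\nabla\ell_j(\omega^k),v(\omega^k)\rangle$ for its own samples.
4. The clients set $\lambda^{k+1}=\Pi_\Lambda(\lambda^k-\eta\hat g^k)$, where $\|\hat g^k-g^k\|\le\xi$.

Output the $\lambda^k$ for which $F(\omega^k)$ is smallest.

The vector $\hat g^k$ accounts for rounding and for an inexact evaluation of $v$. The projection acts on each coordinate separately, so no weight is ever transmitted.

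## 5 Approximation Analysis

### 5.1 Assumptions

**Assumption 1.** Each $\ell_j$ is convex and twice continuously differentiable, and $\nabla^2G(\lambda,\omega)\preceq L_GI$ for all $\lambda\in\Lambda$ and all $\omega$.

**Assumption 2.** $F$ is $\mu_F$-strongly convex and has an $L_F$-Lipschitz gradient.

The analysis in [12] also needs a smooth, strongly convex inner problem, but it allows a nonconvex $F$. Remark 2 explains why a ratio requires more. Put

$$\kappa=\frac{L_G}{\mu_G},\quad \kappa_F=\frac{L_F}{\mu_F},\quad \sigma=\sin\varphi=\frac{\kappa-1}{\kappa+1},\quad \tau=\tan^2\varphi=\frac{(\kappa-1)^2}{4\kappa},\quad T=\kappa_F\tau,$$

with $0\le\varphi<\pi/2$, and let $\bar L=(L_G+\mu_G)/2$.

The ball of radius $1+\sum_j\|\nabla\ell_j(0)\|/\mu_G$ about the origin contains every point within distance $1$ of some $\omega_\lambda$. Let $C_F$ and $C_G$ bound $\|\nabla F\|$ and $\|[\nabla\ell_1\cdots\nabla\ell_N]\|$ on this ball. We call $C_F,C_G,L_F,L_G,1/\mu_F,1/\mu_G$ the *regularity constants*.

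The following classical fact explains the role of $\varphi$.

**Proposition 1.** If $\mu_GI\preceq H\preceq L_GI$, then $\|H/\bar L-I\|\le\sigma$ and $\angle(x,Hx)\le\varphi$. Conversely, if $x,y\in\mathbb R^2$ satisfy $\angle(x,y)<\varphi$, then some symmetric $H$ with $\mu_GI\prec H\prec L_GI$ maps $x$ to a positive multiple of $y$.

*Proof.* The norm bound follows from the spectrum. It places $Hx/\bar L$ in the ball of radius $\sigma\|x\|$ about $x$, which gives the angle bound. For the converse, choose $\sin\angle(x,y)<\sigma'<\sigma$. The ray through $y$ contains a point $x+\sigma'x'$ with $\|x'\|=\|x\|$. Take $H=\bar L(I+\sigma'Q)$, where $Q$ is a reflection with $Qx=x'$. ∎

### 5.2 Ratio of the Algorithm

**Lemma 2.** Under Assumptions 1 and 2, let $t=\tau/\mu_F$ and $c=(1/\mu_G+1/L_G)/2$. For all $z\in\mathbb R^d$ and $\lambda\in\Lambda$,

$$\frac{F(z)}{1+T}\le h(\lambda)+c\,\langle v(z),\nabla G(\lambda,z)\rangle .$$

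The last term is affine in $\lambda$. A regret bound for linear losses can therefore take the place of convexity of $h$.

**Theorem 3.** Under Assumptions 1 and 2, run Algorithm 1 with $t=\tau/\mu_F$, $\xi\le\mu_G$ and $\eta=\sqrt{N/K}/B$, where $B=C_FC_G+\xi$. Its output $\hat\lambda$ satisfies

$$h(\hat\lambda)\le(1+T)h^*+\frac{2+T}{\mu_G}\Big(B\sqrt{N/K}+(C_F+\sqrt N)\,\xi\Big).$$

*Remark 1.* The proofs are in Appendix A. Additive error $\epsilon$ needs $K=O(\epsilon^{-2})$ iterations. Each takes $O(\kappa\log(1/\epsilon))$ exchanges of $d$-dimensional vectors, rounded to logarithmic precision. The total number of bits is polynomial in $d$, $N$, $M$, $1/\epsilon$ and the regularity constants. For ridge regression with quadratic $F$, the running time is polynomial in these quantities and the input length. In particular, if some weighting reproduces the minimizer of $F$, the algorithm drives $h$ to zero for every $\kappa$.

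### 5.3 Lower Bound on Computation

**Theorem 4.** Fix $\kappa>1$, $\kappa_F\ge1$ and $\delta>0$. Consider instances satisfying Assumptions 1 and 2 with $\ell_j(\omega)=\frac12(\langle x_j,\omega\rangle-y_j)^2$, quadratic $F$, rational data and polynomially bounded regularity constants. It is NP-hard to distinguish the following cases:

- (a) $h(\lambda)\le1$ for some $\lambda\in\{0,1\}^N$;
- (b) $h(\lambda)>1+T-\delta$ for every $\lambda\in[0,1]^N$.

Hence, unless P = NP, no deterministic polynomial-time algorithm has ratio below $1+T$.

*Proof sketch.* One group of samples pushes the model along vectors of mean zero. A second group shrinks selected coordinates by a factor of up to $\kappa$. Shrinking only the positive coordinates moves the mean of the model toward the validation optimum. This helps only if the push is large, and we arrange that a large push encodes a Label Cover solution. The full proof is in Appendix B.

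*Remark 2.* Case (a) has binary weights, so the theorem also covers the selection of a subset of samples. The substitute for Shapley values proposed in [12] is thus itself intractable. Since $T\to\infty$ as $\kappa_F\to\infty$, no constant ratio is achievable in polynomial time for all convex $F$ and any fixed $\kappa>1$, unless P = NP.

### 5.4 Lower Bound on Communication

**Theorem 5.** Fix $\kappa>1$, $\kappa_F\ge1$ and $R<1+T$. There are constants $M$ and $\epsilon,c_0>0$ such that the following holds for all large $d$. Any randomized $M$-client protocol that returns $\lambda$ with $h(\lambda)\le Rh^*+\epsilon$, with probability at least $2/3$ on all instances satisfying Assumptions 1 and 2, communicates at least $2^{c_0d}$ bits in the worst case.

This holds even if $F$ is a public quadratic, $N=O(d)$, and the regularity constants and the Lipschitz constants of the Hessians are polynomial in $d$.

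*Proof sketch.* Each client has one loss that is curved along a private set of nearly orthogonal directions. The model improves by the factor $1+T$ if all clients share a direction, and it barely improves if their sets are disjoint. The full proof is in Appendix C.

*Remark 3.* Rounds and local computation are unrestricted, so the bound covers every way of sketching or compressing Hessians. The hard losses are general convex functions with exponentially long descriptions. We do not claim this bound for ridge regression.

### 5.5 Ratio of Stationary Points

**Theorem 6.** Let $\kappa>1$ and $\kappa_F\ge1$. Put $R_{\rm st}=\big(\frac{1+T}{1-T}\big)^2$ if $T<1$, and $R_{\rm st}=\infty$ otherwise.

- (a) If Assumptions 1 and 2 hold and $T<1$, every stationary point satisfies $h(\lambda)\le R_{\rm st}h^*$.
- (b) For every $R<R_{\rm st}$ there is an instance satisfying both assumptions, with $d=N=2$, smooth losses and quadratic $F$, such that $(1,1)$ is a strict local minimum and $h(1,1)>R\,h(1,0)$. If $T>1$, one can have $h(1,1)>h(1,0)=0$.

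*Proof sketch.* The inverse Hessian at the current model can rotate $\nabla F$ by the angle $\varphi$. The Hessian along the way to the optimum can add a second rotation by $\varphi$. Algorithm 1 is exposed only to the second. The full proof is in Appendix D.

*Remark 4.* In part (b), both partial derivatives at $(1,1)$ are strictly negative. Projected descent with sufficiently accurate hypergradients therefore never leaves the uniform weights. Hypergradients can still help on particular instances, and a descent method started at the output of Algorithm 1 keeps the guarantee of Theorem 3.

*Remark 5.* The smoothing matters. For fixed points of the exact update with $t=0$, the worst-case ratio is $R_{\rm st}$ with $T$ replaced by $\kappa_F\tan^2(\varphi/2)$ (Appendix D). This equals $1+T$ when $\kappa_F=1$, but it is infinite for large $\kappa_F$.

## 6 Conclusion

For smooth, strongly convex training and validation objectives, the best efficient approximation ratio for sample reweighting is $1+\kappa_F(\kappa-1)^2/(4\kappa)$. A federated algorithm without Hessians attains it. Improving it is NP-hard for ridge regression and takes exponential communication for general convex losses with enough clients. Stationarity alone gives a strictly weaker guarantee. We have not determined the communication threshold for two clients, or the exact ratio of stationary points when the losses are restricted to ridge regression.

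## A Proof for the Algorithm

**Proof of Lemma 2.** Write $w=\omega_\lambda$, $e=w-z$, $p=p(z)$ and $v=v(z)$. Since $\nabla G(\lambda,w)=0$, we have $\nabla G(\lambda,z)=-He$, where $H$ is the average Hessian on the segment from $z$ to $w$. By Proposition 1,

$$\langle v,e\rangle\ge-\sigma\|v\|\|e\|-\langle v,\nabla G(\lambda,z)\rangle/\bar L. \tag{2}$$

Apply strong convexity of $F$ at $p$, using $w-p=e+tv$ and $\mu_Ft=\tau$:

$$F(w)\ge F(p)+\frac t2\|v\|^2+(1+\tau)\langle v,e\rangle+\frac{t(1+\tau)}2\|v\|^2+\frac{\mu_F}2\|e\|^2 .$$

The last two terms sum to at least $\sqrt{\tau(1+\tau)}\,\|v\|\|e\|=(1+\tau)\sigma\|v\|\|e\|$. Combining this with (2) and $(1+\tau)/\bar L=c$ gives

$$F(p)+\frac t2\|v\|^2\le F(w)+c\,\langle v,\nabla G(\lambda,z)\rangle. \tag{3}$$

Smoothness and $\min F=0$ give $\|v\|^2\le2L_FF(p)$. Since $L_Ft=T$, we get $\frac t2\|v\|^2\le TF(p)$, and so

$$F(z)\le F(p)+t\|v\|^2+\frac{Tt}2\|v\|^2\le(1+T)\Big(F(p)+\frac t2\|v\|^2\Big).$$

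Together with (3), this proves the lemma. ∎

**Proof of Theorem 3.** Strong convexity gives $\|\omega^k-\omega_{\lambda^k}\|\le\xi/\mu_G\le1$. Monotonicity of $\nabla F$ between $p(z)$ and $z$ gives $\|v(z)\|\le\|\nabla F(z)\|$. Thus $\|v(\omega^k)\|\le C_F$ and $\|\hat g^k\|\le B$.

Because $G$ is affine in $\lambda$,

$$\begin{aligned}\langle v(\omega^k),\nabla G(\lambda^*,\omega^k)\rangle&=\langle v(\omega^k),\nabla G(\lambda^k,\omega^k)\rangle+\langle g^k,\lambda^k-\lambda^*\rangle\\&\le\langle\hat g^k,\lambda^k-\lambda^*\rangle+(C_F+\sqrt N)\xi .\end{aligned}$$

The projection is nonexpansive, so

$$2\eta\langle\hat g^k,\lambda^k-\lambda^*\rangle\le\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2+\eta^2B^2 .$$

Summing gives $\sum_k\langle\hat g^k,\lambda^k-\lambda^*\rangle\le B\sqrt{NK}$. Now average Lemma 2 over $z=\omega^k$ with $\lambda=\lambda^*$, and use $c\le1/\mu_G$:

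$$\min_kF(\omega^k)\le(1+T)\Big[h^*+\frac1{\mu_G}\big(B\sqrt{N/K}+(C_F+\sqrt N)\xi\big)\Big].$$

Finally, $h(\lambda^k)\le F(\omega^k)+C_F\xi/\mu_G$. ∎

## B Proof for the Lower Bound on Computation

Both lower bounds take $\mu_G=1$ and use $\gamma=T/(\sigma(1+T))$. Substitution shows that

$$\kappa_F(1-\gamma\sigma)^2+\gamma^2(1-\sigma^2)=\frac{\kappa_F}{1+T}. \tag{4}$$

Since $T$ is continuous, we may run the construction with slightly smaller parameters. We can therefore assume that $\sqrt{\kappa-1}$ and $\kappa_F$ are rational, and it suffices to obtain $L_G\le\kappa+o(1)$ as the instance grows.

**The relaxation.** Take a Label Cover instance with soundness $\vartheta\le1/2$. Introduce variables $p_u(a),p_v(b)\in[0,1]$ for all vertices and labels. Let $Cp=r$ denote the linear system

$$\sum_ap_u(a)=1,\qquad\sum_bp_v(b)=1,\qquad P_e(b):=\sum_{a\in\pi_e^{-1}(b)}p_u(a)=p_v(b),$$

taken over all vertices, all edges $e=(u,v)$ and all labels $b$. We claim that if the value is at most $\vartheta$, then

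$$\|Cp-r\|_\infty\le\vartheta\quad\Longrightarrow\quad\mathbb E_{u\in U}\|p_u\|^2\le4\vartheta. \tag{5}$$

Indeed, for every edge $e=(u,v)$,

$$\|p_u\|^2\le\sum_bP_e(b)^2\le\sum_bP_e(b)p_v(b)+\vartheta(1+\vartheta).$$

Label each vertex independently according to its normalized vector $p$. The edge $e$ is then satisfied with probability at least $\sum_bP_e(b)p_v(b)/(1+\vartheta)^2$. Averaging over edges and using regularity on $U$ gives $\mathbb E_u\|p_u\|^2\le(1+\vartheta)^2\vartheta+\vartheta(1+\vartheta)\le4\vartheta$.

**The encoding.** As $\kappa$ is rational, there are an integer $m$ and a function $\chi:[m]\to\{\kappa,-1\}$ that equals $\kappa$ on exactly a $1/(\kappa+1)$ fraction of $[m]$. It has mean $0$ and second moment $\kappa$. Let $n=|U|m^q$, and define $Ap\in\mathbb R^n$ by

$$(Ap)_{u,x}=\sum_{a\in[q]}p_u(a)\chi(x_a),\qquad u\in U,\ x\in[m]^q .$$

The coordinates of a uniform $x$ are independent, so

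$$\|Ap\|^2/n=\kappa\,\mathbb E_u\|p_u\|^2. \tag{6}$$

**The instance.** The model is $\omega=(y,y')$, where $y\in\mathbb R^n$ and $y'$ has one coordinate for each row of $C$. Let $Y=\lceil\sqrt{n\kappa_F}/\vartheta\rceil$. There are two groups of samples.

- For each coordinate $i$ of $y$, one sample has $\sqrt{\kappa-1}$ times the $i$th basis vector as its features, and label $0$. Call its weight $s_i$.
- For each variable of $p$, let $f$ be the corresponding column of the stacked matrix $\binom{\gamma A}{YC}$. One sample has features $\zeta f$ and label $1/\zeta$. Its weight is that variable.

With $\bar y$ denoting the mean of the coordinates of $y$, put

$$F(\omega)=\frac1n\|y-\bar y\mathbf 1\|^2+\kappa_F(\bar y+1)^2+\frac1n\|y'-Yr\|^2 .$$

The eigenvalues of $\nabla^2F$ are $2/n$ and $2\kappa_F/n$, and $\min F=0$.

A loss in the second group equals a constant plus $-\langle f,\omega\rangle+\frac{\zeta^2}2\langle f,\omega\rangle^2$. If we drop the quadratic term, the trained model is

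$$y_i=\frac{\gamma(Ap)_i}{1+(\kappa-1)s_i},\qquad y'=YCp. \tag{7}$$

Restoring that term adds a positive semidefinite matrix $\mathcal E$ to the Hessian, with $\|\mathcal E\|\le\zeta^2\sum_f\|f\|^2$. This moves the model by at most $\|\mathcal E\|$ times the norm of (7). All these norms are polynomially bounded. An inverse polynomial $\zeta$ therefore gives $L_G\le\kappa+o(1)$ and changes $h$ by $o(1)$, uniformly in the weights. It remains to analyze (7).

**Value one.** Let $p$ be the indicator vector of a satisfying labeling, so that $Cp=r$. A fraction $1/(\kappa+1)$ of the entries of $Ap$ equal $\kappa$, and the rest equal $-1$. Set $s_i=1$ on the former and $s_i=0$ on the latter. Then $y_i=\pm\gamma$, the mean is $\bar y=-\gamma\sigma$, and the variance is $\gamma^2(1-\sigma^2)$. By (4), these binary weights give $F=\kappa_F/(1+T)$.

**Value at most $\vartheta$.** Take any weights. If $\|Cp-r\|_\infty>\vartheta$, then $F\ge Y^2\vartheta^2/n\ge\kappa_F$. Otherwise (5), (6) and (7) give $|\bar y|\le\|y\|/\sqrt n\le2\gamma\sqrt{\kappa\vartheta}$. For small $\vartheta$, both cases yield

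$$F\ge\kappa_F\big(1-2\gamma\sqrt{\kappa\vartheta}\big)^2 .$$

Choose $\vartheta$ small in terms of $\kappa,\kappa_F,\delta$, and multiply $F$ by a rational constant slightly below $(1+T)/\kappa_F$. This gives the stated gap. The reduction is polynomial because $m$ and $q$ are constants. Since $h(\lambda)$ can be evaluated exactly, an algorithm with ratio below $1+T$ decides the gap problem for small enough $\delta$ and $\epsilon$. ∎

## C Proof for the Lower Bound on Communication

**The instance.** Write $\omega=(\omega_0,y)\in\mathbb R\times\mathbb R^{d-1}$ and let

$$F(\omega)=\kappa_F(\omega_0+1)^2+\|y\|^2 .$$

Put $\vartheta=\min\{\sigma/2,1/\kappa,1/M\}$. By the standard random construction, there is a set $S$ of $2^{\Omega(d)}$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $\vartheta$ in absolute value. For $s\in S$ define the unit vector

$$x_s=(\alpha,\beta s),\qquad\alpha^2=\frac1{\kappa+1},\quad\beta^2=\frac\kappa{\kappa+1},\quad\alpha,\beta>0.$$

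Note that $\beta^2-\alpha^2=\sigma$ and $2\alpha\beta=\sqrt{1-\sigma^2}$.

Given a disjointness instance $S_1,\dots,S_M\subseteq S$, client $m$ forms the loss

$$\ell_m(\omega)=\frac{\kappa-1}{2M}\operatorname{dist}(\omega,C_m)^2,\qquad C_m=\{\omega:\langle x_s,\omega\rangle\le0\text{ for all }s\in S_m\}.$$

Client 1 also holds the $2(d-1)$ linear losses $\pm\gamma\sqrt\kappa\,y_i$.

Let $P_m(\omega)=\omega-\Pi_{C_m}\omega$. By Moreau's decomposition, $P_m$ is the projection onto the cone generated by $\{x_s:s\in S_m\}$. It is 1-Lipschitz, and $\langle P_m(\omega),\omega\rangle=\|P_m(\omega)\|^2$. Hence $G$ is $\kappa$-smooth, and $\omega_\lambda$ is the unique solution of

$$\omega+\frac{\kappa-1}M\sum_m\lambda_mP_m(\omega)=(0,f). \tag{8}$$

Here the weights of the linear losses can produce any $f$ with $\|f\|_\infty\le\gamma\sqrt\kappa$.

**A common element.** Suppose $s$ lies in every $S_m$, and put $w=\gamma(-\sigma,2\alpha\beta s)$. Then $\langle x_s,w\rangle=\gamma\alpha$. For every other $s'\in S$,

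$$\langle x_{s'},w\rangle\le\gamma\alpha(2\vartheta-\sigma)\le0,\qquad\langle x_{s'},x_s\rangle\ge\alpha^2-\beta^2\vartheta\ge0 .$$

The point $w-\gamma\alpha x_s$ is the projection of $w$ onto the halfspace $\{\langle x_s,\cdot\rangle\le0\}$, which contains $C_m$. The two inequalities show that this point lies in $C_m$. Thus $P_m(w)=\gamma\alpha x_s$ for all $m$.

Since $(\kappa-1)\alpha^2=\sigma$, the point $w$ solves (8) with all $\lambda_m=1$ and $f=\gamma\sqrt\kappa\,s$. By (4),

$$h^*\le F(w)=\frac{\kappa_F}{1+T}.$$

**Disjoint sets.** Let $\omega=\omega_\lambda$ for any $\lambda$. If $\omega_0\ge0$, then $F(\omega)\ge\kappa_F$, so assume $\omega_0<0$.

Write $P_m(\omega)=\sum_{s\in S_m}c_sx_s$ with $c_s\ge0$. Its first coordinate is $u_m=\alpha\sum_sc_s$. Let $a_m=\max_{s\in S_m}|\langle s,y\rangle|$, with $a_m=0$ if $S_m$ is empty. Then

$$u_m^2\le\|P_m(\omega)\|^2=\sum_sc_s\langle x_s,\omega\rangle\le\frac{u_m}\alpha\,\beta a_m ,$$

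so $u_m\le\sqrt\kappa\,a_m$.

The maximizers that define the $a_m$ are distinct elements of $S$. Their Gram matrix has norm at most $1+M\vartheta\le2$, so $\sum_ma_m^2\le2\|y\|^2$. The first coordinate of (8) now gives

$$|\omega_0|\le\nu\|y\|,\qquad\nu=(\kappa-1)\sqrt{2\kappa/M}.$$

By Cauchy–Schwarz, $1\le(|1+\omega_0|+\nu\|y\|)^2\le(1/\kappa_F+\nu^2)F(\omega)$. In all cases, therefore,

$$h(\lambda)\ge\frac{\kappa_F}{1+\kappa_F\nu^2}.$$

**Smoothing.** Convolve each $\ell_m$ with the Gaussian $\mathcal N(0,\zeta^2I/d)$. The result is convex and infinitely differentiable, keeps the same gradient Lipschitz bound, and has an $O(\sqrt d/\zeta)$-Lipschitz Hessian. The gradient of $G$ changes by at most $(\kappa-1)\zeta$ everywhere. Hence $\omega_\lambda$ moves by at most $(\kappa-1)\zeta$, and $\sqrt{h(\lambda)}$ changes by at most $\sqrt{\kappa_F}(\kappa-1)\zeta$. The regularity constants are polynomial in $d$.

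**The reduction.** Choose the constant $M$ large and the constants $\zeta,\epsilon$ small. Then $Rh^*+\epsilon$ in the intersecting case is below every value of $h$ in the disjoint case, by a constant margin.

After running the protocol, the players evaluate $h$ at its output to within a third of this margin. Gradient descent with rounded messages does so with $\operatorname{poly}(d)$ further bits. This decides disjointness, which needs $\Omega(|S|/M)=2^{\Omega(d)}$ bits. ∎

## D Proof for Stationary Points

**Lemma 7.** Let $F$ satisfy Assumption 2 with $\min F=0$. Let $\psi\in[0,\pi/4)$ and suppose $T'=\kappa_F\tan^2\psi<1$. If

$$\langle\nabla F(z),w-z\rangle\ge-\sin(2\psi)\,\|\nabla F(z)\|\,\|w-z\|,$$

then $F(w)\ge\rho^2F(z)$, where $\rho=(1-T')/(1+T')$.

*Proof.* We may assume $\kappa_F>1$, since the case $\kappa_F=1$ follows by taking a limit. Scale and translate so that $L_F=1$ and $F$ is minimized at $0$. Write $x^+=x-\nabla F(x)$ and $b=1/(\kappa_F-1)$. The interpolation inequality [22, Theorem 4] states that for all $x,y$,

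$$2\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big)\ge\|\nabla F(x)-\nabla F(y)\|^2+b\|x^+-y^+\|^2 .$$

Put $g=\nabla F(z)$, $e=w-z$, $\Delta=\nabla F(w)-g$ and $\theta=\tan^2\psi$. Add the inequalities for $(x,y)=(w,z),(w,0),(z,0)$ with weights $\rho$, $1-\rho$ and $\rho(1-\rho)$. Use

$$\|w^+\|^2+\rho\|z^+\|^2\ge\frac\rho{1+\rho}\|w^+-z^+\|^2,\qquad w^+-z^+=e-\Delta,\qquad\frac{2\rho}{1+\rho}=1-T'.$$

The result is

$$2\big(F(w)-\rho^2F(z)\big)\ge2\rho\langle g,e\rangle+2\rho(1-\rho)\|g\|^2+\|\Delta+(1-\rho)g\|^2+b(1-T')\|e-\Delta\|^2 .$$

Minimizing over $\Delta$ shows that the last two terms sum to at least $\nu\|e+(1-\rho)g\|^2$, where

$$\nu=\frac{1-T'}{\kappa_F(1-\theta)},\qquad\text{so that}\qquad\nu(1-\rho)=\frac{2\rho\theta}{1-\theta}.$$

The right side is therefore at least

$$\nu\|e\|^2+\frac{2\rho(1-\rho)}{1-\theta}\|g\|^2+\frac{2\rho(1+\theta)}{1-\theta}\langle g,e\rangle .$$

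The first two terms sum to at least $\frac{4\rho\sqrt\theta}{1-\theta}\|g\|\|e\|$. Since $\sin2\psi=2\sqrt\theta/(1+\theta)$, the third is at least the negative of this quantity. ∎

**Proof of Theorem 6(a).** Let $z=\omega_\lambda$, $w=\omega_{\lambda^*}$, $e=w-z$ and $g=\nabla F(z)$. The claim is trivial if $g=0$ or $e=0$.

Put $u=\nabla^2G(\lambda,z)^{-1}g$. Write $\nabla G(\lambda^*,z)=-H'e$, where $H'$ is an average Hessian. By (1) and $\nabla G(\lambda,z)=0$, stationarity gives

$$0\le\langle\nabla h(\lambda),\lambda^*-\lambda\rangle=-\langle u,\nabla G(\lambda^*,z)\rangle=\langle u,H'e\rangle .$$

By Proposition 1,

$$\angle(g,e)\le\angle(g,u)+\angle(u,H'e)+\angle(H'e,e)\le\frac\pi2+2\varphi .$$

Since $T<1$ implies $\varphi<\pi/4$, Lemma 7 applies with $\psi=\varphi$. ∎

**Proof of Theorem 6(b).** Take $\mu_G=1$ and $F(\omega)=\frac12(\kappa_F\omega_1^2+\omega_2^2)$. Fix $0<\psi<\varphi$ with $T'=\kappa_F\tan^2\psi\le1$, and put

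$$z=(\kappa_F^{-1}\cos\psi,\,-\sin\psi),\qquad e=\frac{2\tan\psi}{1+T'}(-\sin\psi,\,\cos\psi),\qquad w=z+e .$$

Then $g=\nabla F(z)=(\cos\psi,-\sin\psi)$. Also $F(z)=\cos^2\psi\,(1+T')/(2\kappa_F)$ and $F(z)-F(w)=2\sin^2\psi/(1+T')$. Hence

$$F(w)=\Big(\frac{1-T'}{1+T'}\Big)^2F(z). \tag{9}$$

The vector $(1,0)$ makes angle $\psi$ with $g$ and angle $\pi/2+\psi$ with $e$. Proposition 1 therefore provides matrices $H,H'$, with spectra in $(1,\kappa)$, such that

- $u=H^{-1}g$ is a positive multiple of $(1,0)$;
- $n=H'e$ satisfies $\langle n,u\rangle>0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Define $Q(0)=0$ and

$$Q(x)=\tfrac12x^\top H'x+\tfrac12\,\chi\big(\zeta\ln(\|x\|/\|e\|)\big)\,x^\top(H-H')x .$$

The first and second derivatives of the cutoff factor are $O(\zeta/\|x\|)$ and $O(\zeta/\|x\|^2)$. So $\nabla^2Q$ is everywhere within $O(\zeta)$ of a convex combination of $H$ and $H'$. For small $\zeta$ we have $I\preceq\nabla^2Q\preceq\kappa I$. Moreover, $Q(x)=\frac12x^\top Hx$ near $0$, and $Q(x)=\frac12x^\top H'x$ near $e$.

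Center the regularizer at $o=z+n+u$; translating the whole instance afterwards moves $o$ to the origin. Define

$$\ell_1(\omega)=Q(\omega-z)-\langle n,\omega\rangle-\tfrac12\|\omega-o\|^2,\qquad\ell_2(\omega)=\langle n,\omega\rangle .$$

Both losses are smooth and convex, and Assumption 1 holds with $L_G=\kappa$.

At weights $(1,1)$ the training objective is $Q(\omega-z)$, with minimizer $z$ and Hessian $H$ there. At weights $(1,0)$ its gradient at $w$ is $H'e-n=0$, so the minimizer is $w$.

Since $\nabla\ell_1(z)=u$, formula (1) gives

$$\nabla h(1,1)=-\big(\|u\|^2,\ \langle n,u\rangle\big).$$

Both entries are negative, so $(1,1)$ is a strict local minimum on $[0,1]^2$. If $T\le1$, let $\psi\uparrow\varphi$ in (9). If $T>1$, choose $\psi$ with $T'=1$, which gives $h(1,0)=0$. ∎

**Proof of Remark 5.** At a fixed point of the exact update with $t=0$, the argument for part (a) holds with $u=g$. It gives $\angle(g,e)\le\pi/2+\varphi$, so Lemma 7 applies with $\psi=\varphi/2$ whenever $\kappa_F\tan^2(\varphi/2)<1$.

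For tightness, use the construction of part (b) with $\psi<\varphi/2$ and $u=g$. Since $\angle(g,e)=\pi/2+2\psi$, we can still choose $H'$ with $\langle H'e,g\rangle>0$. Both coordinates of the update then point upward at $(1,1)$. That point is therefore fixed, and (9) gives the stated ratio. ∎
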